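\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\DKL}{D_{\mathsf{KL}}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\knw}{\mathrm{knw}}
\newcommand{\syn}{\mathrm{syn}}

\title{Understanding the Data Scaling Law via Sorting:\\
A Short Proof for the Syntax-Knowledge Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a Large Language Model (LLM) falls as a power of the amount of
training data. Pan, Wang, Liao and Li explained this behavior with the
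Syntax-Knowledge model, which combines a Pitman--Yor mixture of knowledge
clusters with a parametric syntax. Their main theorem bounds the optimal
Bayesian redundancy per sentence by
$\widetilde O(d_{\knw}/N^{1-\alpha}+n_sd_{\syn}/N)$. In this work, we give a
short proof of the full theorem. We sort the corpus by cluster and encode only
the size and the rounded parameter of each cluster that occurs. The infinite
mixture is never approximated, so the proof needs no truncation, no tail
estimate and no covering of the mixing weights. The resulting bound has explicit
constants and does not depend on the number of knowledge elements. It is
achieved by one code that does not depend on the prior.
\end{abstract}

\section{Introduction}

Large Language Models (LLMs) improve predictably as they are given more data:
the reducible part of their cross-entropy loss follows a power law
\citep{kaplan2020,hoffmann2022}. Compression offers a way to understand this.
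A predictor defines a code, and its reducible loss is the redundancy of that
code. One can therefore ask which sources have power-law redundancy.

\citet{pan2025} proposed such a source, the \emph{Syntax-Knowledge model}. Each
sentence expresses a knowledge element drawn from an infinite Pitman--Yor
mixture with discount $\alpha$, in a form chosen by one of $n_s$ parametric
syntax models. Their main result, the data scaling law (Theorem~5.2 there),
states that $N$ sentences can be coded with total redundancy
$\widetilde O(d_{\knw}N^{\alpha}+n_sd_{\syn})$, where $d_{\knw}$ and $d_{\syn}$
are the parameter dimensions. Their proof builds a finite family of
distributions that approximates the source in KL divergence. Most of the work
goes into the mixing weights and the infinite tail of the mixture.

We observe that this work can be skipped. Once a corpus is sorted by cluster, it
is a sequence of independent blocks, each described by a length and a
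parameter. A random shuffle then restores \emph{exactly} the law of the original
corpus. The redundancy is thus bounded by the cost of writing down the list of
blocks. Our contributions are the following.

\begin{enumerate}
\item \textbf{A Short Proof of the Data Scaling Law.}
We prove the theorem under its original hypotheses (Theorem~\ref{thm:main}).
The coding argument has three steps: sort, round and count. The Pitman--Yor
prior enters only through the probability of opening a new cluster. The
complete proof is in Appendix~\ref{app:proofs}.

\item \textbf{A Bound for Every Mixture.}
The same argument bounds the redundancy of a single code against each fixed
source, in terms of the expected number of clusters that occur
(Proposition~\ref{prop:code}). It also removes two restrictions of the original
proof: the set of knowledge elements may be infinite, and $\alpha=0$ is allowed.
\end{enumerate}

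\section{Background}
\label{sec:background}

Logarithms are natural, and sentences range over a countable set.

\paragraph{Prediction and Redundancy.}
A model is a probability distribution $Q$ on corpora $X_{1:N}=(X_1,\dots,X_N)$.
It predicts sequentially through its conditional distributions. If the sentences
are i.i.d.\ with law $P$, the expected loss $\E[-\log Q(X_{1:N})]$ is the entropy
of the corpus plus the \emph{redundancy} $\DKL(P^N\|Q)$.

\paragraph{KL Divergence.}
We use three textbook properties \citep[Ch.~2]{cover2006}. KL divergence obeys
the chain rule, and in particular is additive over independent coordinates. It
is convex in its first argument. It does not increase when the same random map
is applied to both arguments (data processing).

\section{The Syntax-Knowledge Model}
\label{sec:model}

In this section, we recall the model of \citet[Section~4 and Appendix~C]{pan2025}.

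\paragraph{Sentences.}
A sentence is identified with a pair $(\kappa,\xi)$ consisting of a knowledge
element $\kappa\in\mathbb K$ and a syntax element $\xi$. We are given laws
$P^{\knw}_\theta$ for $\kappa$ and $P^{\syn}_\sigma$ for $\xi$, where $\theta$
and $\sigma$ range over the closed Euclidean unit balls of
$\mathbb R^{d_{\knw}}$ and $\mathbb R^{d_{\syn}}$. A fixed map
$j:\mathbb K\to\{1,\dots,n_s\}$ selects the syntax used for each knowledge
element. Given a cluster parameter $\theta$ and syntax parameters
$s=(s_1,\dots,s_{n_s})$, a sentence has law
\[
F_{\theta,s}(\kappa,\xi)=P^{\knw}_{\theta}(\kappa)\,P^{\syn}_{s_{j(\kappa)}}(\xi).
\]

\paragraph{Corpora.}
A data model $\phi$ consists of mixing weights $p=(p_1,p_2,\dots)$, cluster
parameters $\theta_1,\theta_2,\dots$, and syntax parameters $s$. Given $\phi$,
independently for each $t$, we draw a \emph{label} $Z_t\sim p$ and then a
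sentence $X_t\sim F_{\theta_{Z_t},s}$. The labels are not observed, and the
sentences are i.i.d.\ with law $P_\phi=\sum_ip_iF_{\theta_i,s}$. We write $K_N$
for the number of distinct labels among $Z_1,\dots,Z_N$, and $\E_\phi$ for
expectation with $\phi$ fixed.

\paragraph{The Prior.}
Under the prior $\pi$, the $\theta_i$ are i.i.d., the $s_j$ are i.i.d., and
these two families and $p$ are independent. The weights $p$ are the limiting
table frequencies of the Pitman--Yor Chinese Restaurant Process with
$0\le\alpha<1$ and $\beta>-\alpha$. In this process the first customer opens a
table. When $n$ customers occupy $k$ tables, the next one joins a given table of
size $m$ with probability $(m-\alpha)/(n+\beta)$, and opens a new table with
probability $(\beta+\alpha k)/(n+\beta)$. The two standard descriptions of this
process agree: grouping the indices $t$ by equal labels $Z_t$ gives a partition
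with the same law as the seating \citep[Theorems~2.2 and~3.2]{pitman2006}. Hence
\begin{equation}
\label{eq:crp}
K_1=1,\qquad \E[K_{n+1}-K_n\mid K_n]=\frac{\beta+\alpha K_n}{n+\beta}.
\end{equation}
This is the only property of the prior that we use.

\section{Explaining the Data Scaling Law}
\label{sec:main}

\subsection{The Bayesian Framework}

The \emph{Bayesian redundancy} of a model $Q$ is
$\Red_N(Q)=\E_{\phi\sim\pi}\DKL(P_\phi^N\|Q)$. Let $Q_\pi$ be the marginal law of
the corpus. The chain rule gives
$\Red_N(Q)=\I(X_{1:N};\phi)+\DKL(Q_\pi\|Q)$, and therefore the classical identity
\begin{equation}
\label{eq:bayes}
\inf_Q\Red_N(Q)=\I(X_{1:N};\phi).
\end{equation}
To bound either side, it suffices to exhibit one good model.

\subsection{Data Scaling Law}

We work under Assumption~5.1 of \citet{pan2025}.

\begin{assumption}
\label{ass:kl}
There are constants $L_{\knw},L_{\syn}>0$ such that, for all parameters in the
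respective unit balls,
\[
\DKL(P^{\knw}_\theta\|P^{\knw}_{\theta'})\le L_{\knw}\|\theta-\theta'\|^2,
\qquad
\DKL(P^{\syn}_\sigma\|P^{\syn}_{\sigma'})\le L_{\syn}\|\sigma-\sigma'\|^2.
\]
\end{assumption}

The notation $\widetilde O$ hides constants depending on $\alpha,\beta$ and
logarithmic factors in $N$, $L_{\knw}$ and $L_{\syn}$. Throughout, we set
\[
A=\bigl(1+2\sqrt{NL_{\knw}}\bigr)^{d_{\knw}},
\qquad
B=\bigl(1+2\sqrt{NL_{\syn}}\bigr)^{d_{\syn}}.
\]

\begin{theorem}[Theorem~5.2 of \citealp{pan2025}, with explicit constants]
\label{thm:main}
Under Assumption~\ref{ass:kl},
\[
\inf_Q\frac1N\Red_N(Q)=\frac1N\I(X_{1:N};\phi)
=\widetilde O\left(\frac{d_{\knw}}{N^{1-\alpha}}+\frac{n_sd_{\syn}}{N}\right).
\]
More precisely, for every $N\ge1$,
\begin{equation}
\label{eq:explicit}
\I(X_{1:N};\phi)\le \overline K_N\log(2NA)+n_s\log B+d_{\knw}+d_{\syn},
\end{equation}
where, with $\beta_+=\max\{\beta,0\}$,
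\[
\overline K_N=
\begin{cases}
(1+\beta_+/\alpha)(eN)^\alpha, & 0<\alpha<1,\\
1+\beta\log(eN), & \alpha=0.
\end{cases}
\]
\end{theorem}

Adding the entropy of the source gives the corresponding statement for the loss.

\begin{corollary}[Corollary~5.3 of \citealp{pan2025}]
Under Assumption~\ref{ass:kl},
\[
\inf_Q\frac1N\E[-\log Q(X_{1:N})]
=\frac1NH(X_{1:N}\mid\phi)
+\widetilde O\left(\frac{d_{\knw}}{N^{1-\alpha}}+\frac{n_sd_{\syn}}{N}\right).
\]
\end{corollary}

We obtain the theorem by averaging the next bound, which involves no prior.

\begin{proposition}
\label{prop:code}
Under Assumption~\ref{ass:kl}, for every $N\ge1$ there is a model $Q$ such that,
for every data model $\phi$,
\[
\DKL(P_\phi^N\|Q)\le \E_\phi[K_N]\log(2NA)+n_s\log B+d_{\knw}+d_{\syn}.
\]
\end{proposition}

Each term has a direct meaning. A cluster that occurs in the corpus costs
$\log N$ for its size, $\log A$ for its rounded parameter, and one bit to say
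whether another cluster follows. Clusters that do not occur cost nothing. Each
syntax parameter is paid for once, at cost $\log B$, and $d_{\knw}+d_{\syn}$
bounds the total loss from rounding. The exponent in the scaling law comes from
the growth of $K_N$, that is, from Heaps' law for knowledge clusters.

\section{Discussion and Related Work}
\label{sec:related}

\noindent{\bf The Original Proof:}
The only earlier proof of Theorem~\ref{thm:main} that we know is that of
\citet[Appendix~G]{pan2025}, which follows the index of resolvability method of
\citet{barron1991}. It truncates the mixture after $\lfloor N^\alpha\rfloor$
clusters and replaces the tail by the uniform law on $\mathbb K$. It estimates
the tail mass by stick-breaking and Gamma-function asymptotics, covers the
simplex of remaining weights in KL divergence, and assembles the pieces with an
inequality for divergences between mixtures. We keep three routine ingredients
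of that proof: grids on the parameter balls, the chain rule for one sentence, and
the bound of a mixture code by one of its terms. The rest is replaced by the
exact identity~\eqref{eq:shuffle} and the recursion~\eqref{eq:crp}. For
$\alpha>0$, the bound~\eqref{eq:explicit} recovers the detailed bound at the end
of their proof, without its term $N^\alpha\log|\mathbb K|$ and without logarithms
of the dimensions.

\medskip
\noindent{\bf Counting Distinct Atoms:}
The idea of charging a fixed cost to each distinct atom is not ours. The closest
precedent is \citet[Lemma~A.6]{jeon2024}, who use it to bound the entropy of a
finite network built from quantized draws of a Dirichlet process. Their draws
form an auxiliary sample that approximates the true network, so a separate bound
on the sampling error is needed. We use the labels of the corpus itself, and no
such error arises. For directly observed symbols from a finite alphabet,
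\citet[Lemma~2]{falahatgar2015} bound redundancy through the expected number of
distinct symbols, by encoding which symbols occur and how often.
Proposition~\ref{prop:code} is an analogue for hidden labels with continuous
parameters. Sharp leading terms for observed Zipf sources are given by
\citet{feder2026}. Other derivations of scaling laws from Zipf's and Heaps' laws,
for different sources, include \citet{hutter2021} and \citet{debowski2025}.

\medskip
\noindent{\bf Sorting and Two-Part Codes:}
Our other tools are also classical. A finite exchangeable sequence is a mixture
of shuffled urns \citep{diaconis1980}, and \eqref{eq:shuffle} applies this fact
to the labels. Encoding parameters to precision $N^{-1/2}$ is standard in
two-part coding \citep{rissanen1984}, and \citet{merhav1993} studied description
lengths for sources with piecewise constant parameters. Sorting also produces a
nearly piecewise i.i.d.\ source in the analysis of the Burrows--Wheeler
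transform \citep{effros2002}. Our contribution is to sort by the hidden labels,
which reduces the data scaling law to such a two-part code.

\section{Concluding Remarks}

The data scaling law for the Syntax-Knowledge model follows from listing the
clusters that a corpus actually uses. Other mixing weights require only a new
estimate of $K_N$. For example, if $p_i\le c\,i^{-1/\alpha}$ with $0<\alpha<1$,
then
\[
\E_\phi[K_N]\le\sum_{i\ge1}\min\{1,Np_i\}
\le\int_0^\infty\min\{1,cNx^{-1/\alpha}\}\,dx=\frac{(cN)^\alpha}{1-\alpha}.
\]
The same code therefore achieves the same rate on all such sources, without
knowing $c$ or $\alpha$. Like the original theorem, ours is an upper bound. The
model scaling law of \citet{pan2025} is a separate result under different
assumptions, and we do not revisit it.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The Number of Clusters}

The following estimate is standard, and we include its proof.

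\begin{lemma}
\label{lem:clusters}
Under the prior $\pi$, we have $\E[K_N]\le\overline K_N$.
\end{lemma}

\begin{proof}
Let $k_n=\E[K_n]$. By \eqref{eq:crp}, $k_1=1$ and
\[
k_{n+1}-k_n=\frac{\beta+\alpha k_n}{n+\beta}\le\frac{\beta_++\alpha k_n}{n}.
\]
The inequality is clear for $\beta\ge0$, and for $\beta<0$ it rearranges to
$\alpha k_n\le n$, which holds because $K_n\le n$. If $\alpha=0$, sum over $n<N$.
If $\alpha>0$, the inequality says that $k_n+\beta_+/\alpha$ grows by a factor of
at most $1+\alpha/n\le e^{\alpha/n}$ at step $n$. In both cases the claim follows
from $\sum_{n<N}1/n\le\log(eN)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
\textbf{Sort.}
A \emph{header} with $|h|=k$ blocks is a list
\[
h=\bigl(s;\,(n_1,\vartheta_1),\dots,(n_k,\vartheta_k)\bigr)
\]
of syntax parameters $s$, cluster parameters $\vartheta_i$, and positive integers
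$n_i$ with sum $N$. Let $R_h$ be the law of the corpus obtained by drawing $n_i$
sentences from $F_{\vartheta_i,s}$ for each $i$, all independently, and then
applying a uniformly random permutation.

Fix $\phi$ and sort the corpus by label. Let $W$ be the random header that lists
$s$ and the size and parameter of each resulting block, so that $|W|=K_N$. Now
shuffle the sorted corpus uniformly. Given the labels, the result has law $R_W$.
It is also a uniform shuffle of the original i.i.d.\ corpus, so without this
conditioning it has law $P_\phi^N$. Hence
\begin{equation}
\label{eq:shuffle}
P_\phi^N=\E_\phi[R_W].
\end{equation}

\textbf{Round.}
Obtain $\hat h$ from $h$ by rounding every coordinate toward zero, to a multiple
of $(NL_{\knw})^{-1/2}$ in each $\vartheta_i$ and to a multiple of
$(NL_{\syn})^{-1/2}$ in each $s_j$. The sizes $n_i$ are unchanged. The rounded
vectors stay in their unit balls, and there are at most $A$ possible values of
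$\hat\vartheta_i$ and at most $B$ of $\hat s_j$. The squared rounding errors are
at most $d_{\knw}/(NL_{\knw})$ and $d_{\syn}/(NL_{\syn})$. By the chain rule and
Assumption~\ref{ass:kl},
\[
\DKL(F_{\vartheta_i,s}\|F_{\hat\vartheta_i,\hat s})
\le L_{\knw}\|\vartheta_i-\hat\vartheta_i\|^2+L_{\syn}\max_j\|s_j-\hat s_j\|^2
\le\frac{d_{\knw}+d_{\syn}}{N}.
\]
Adding over the $N$ independent sentences and applying data processing to the
shuffle, we get
\begin{equation}
\label{eq:round}
\DKL(R_h\|R_{\hat h})\le d_{\knw}+d_{\syn}.
\end{equation}

\textbf{Count.}
There are at most $(NA)^kB^{n_s}$ rounded headers $g$ with $k$ blocks, so the
weights $w(g)=(2NA)^{-|g|}B^{-n_s}$ have sum at most $\sum_{k\ge1}2^{-k}=1$.
Define
\[
Q=\frac{\sum_g w(g)R_g}{\sum_g w(g)},
\]
where the sums run over all rounded headers. This model does not depend on
$\phi$, and
\begin{align*}
\DKL(P_\phi^N\|Q)
&\overset{\text{(a)}}{\le}\E_\phi\bigl[\DKL(R_W\|Q)\bigr]\\
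&\overset{\text{(b)}}{\le}
 \E_\phi\Bigl[\log\frac1{w(\hat W)}+\DKL(R_W\|R_{\hat W})\Bigr]\\
&\overset{\text{(c)}}{\le}\E_\phi[K_N]\log(2NA)+n_s\log B+d_{\knw}+d_{\syn}.
\end{align*}
Here (a) uses \eqref{eq:shuffle} and convexity, (b) uses the pointwise bound
$Q\ge w(\hat W)R_{\hat W}$, and (c) uses $|\hat W|=K_N$ and \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Proposition~\ref{prop:code} over $\phi\sim\pi$. Together with
\eqref{eq:bayes} and Lemma~\ref{lem:clusters}, this gives \eqref{eq:explicit}.
Since $\overline K_N=\widetilde O(N^\alpha)$, $\log(2NA)=\widetilde O(d_{\knw})$
and $\log B=\widetilde O(d_{\syn})$, dividing by $N$ gives the stated rate.
\end{proof}

\end{document}
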